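# A Short Proof of the CLT for the SNR of the MVDR Beamformer with Regularized Tyler Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elkhalil, Kammoun, Al-Naffouri and Alouini gave two central limit theorems (CLTs) for the output signal-to-noise ratio (SNR) of the minimum variance distortionless response (MVDR) beamformer built on the regularized Tyler estimator (RTE) in compound-Gaussian noise. This paper proves both directly. The first concerns $N$ sensors and $n$ snapshots with $N/n\to c\in(0,\infty)$, white noise plus a fixed number of interferers, and a fixed regularization parameter $\rho\in(\max(0,1-1/c),1)$. Its original proof rests on a comparison theorem for bilinear forms of the RTE and on a CLT for diagonally loaded filters. We use neither. After conditioning on the data outside the span of the steering vectors, the SNR is to first order a sum of independent variables. No bound on the interference powers is needed. One of the steps also gives a short proof of the second theorem, in which $N$ is fixed.

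## I. Introduction

An MVDR beamformer is designed from an estimate of the interference-plus-noise covariance matrix, so its output SNR is random. For the sample covariance matrix in Gaussian noise, the law of this SNR was found by Reed, Mallett and Brennan [1]. When the noise is impulsive and snapshots are scarce, the RTE [2], [3] is a natural substitute, but it is defined only implicitly. Elkhalil et al. [4] showed that the resulting SNR is asymptotically Gaussian, both when $N$ and $n$ grow together and when $N$ is fixed.

Their proof in the first regime combines two substantial results. Couillet, Kammoun and Pascal [5] compare bilinear forms of the RTE with those of a diagonally loaded sample covariance matrix, by showing that the errors in the $n$ dependent Tyler weights average out. Rubio, Mestre and Hachem [6] prove a CLT for the SNR of the loaded filter by Gaussian calculus. For fixed $N$, the proof in [4] quotes the CLT for the RTE from [7]. We know of no other proofs.

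The present paper dispenses with all three results. Split the data into the few rows that carry the steering vectors and the remaining white rows. Deleting the former changes each Tyler weight by only $1/n$, up to logarithms. The weights may therefore be treated as independent of those rows. The averaging then follows from one trace identity, and asymptotic normality from the classical CLT.

Several ingredients have precedents. Partitioning the data along the steering vector goes back to [1]; see also [8]. Reducing an SNR to a quadratic form with an independent kernel is the approach of [9]. Row deletion is analogous to the leave-one-predictor-out method in robust regression [10]. Monotone fixed-point arguments in the manner of Yates [11] were applied to the RTE in [7], [12], and concentration of its weights is known in various settings [5], [13], [14]. Lemma 2 below is a standard Wishart estimate, proved with Gaussian tools as in [15]. Our contribution is the row-deletion step for the Tyler weights and the short proof that it permits.

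Section II sets up the model, and Section III states the theorems. Section IV discusses the scope of the argument, and Section V concludes. The proofs occupy Appendices A and B.

*Notations:* $(\cdot)^*$ is the conjugate transpose, $\preceq$ the positive semidefinite order, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For matrices, $O(\cdot)$ refers to the spectral norm and has a deterministic constant. The symbols $O_P$ and $o_P$ denote bounds in probability.

## II. MVDR Filtering with the RTE

### A. Noise Model

The receiver holds $n$ signal-free snapshots
$$x_i=\sqrt{\tau_i}\,\Sigma_N^{1/2}w_i,\qquad i=1,\dots,n,\tag{1}$$
where the $w_i\sim\mathcal{CN}(0,I_N)$ are independent and the textures $\tau_i$ are positive. With $q$ interferers,
$$\Sigma_N=\sigma_0^2I_N+\sum_{j=1}^q\sigma_j^2\,a(\theta_j)a(\theta_j)^*,\qquad \sigma_0>0.\tag{2}$$
In [4], $[a(\theta)]_k=e^{\jmath2\pi(k-1)\theta}$. Here the vectors $a(\theta_j)$, the powers, and the steering vector $s_0\ne0$ of the source may be any deterministic quantities depending on $N$.

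### B. Output SNR of the RTE-Based Beamformer

For $\rho\in(\max(0,1-n/N),1]$, the RTE $\widehat C_N$ is defined as the almost surely unique positive definite solution [2], [3] of
$$C=\frac1n\sum_{i=1}^n\phi(C,x_i),\qquad \phi(C,x)=N(1-\rho)\frac{xx^*}{x^*C^{-1}x}+\rho I_N.\tag{3}$$
The MVDR filter is proportional to $\widehat C_N^{-1}s_0$, and its output SNR is
$$\widehat{\mathrm{SNR}}=\frac{(s_0^*\widehat C_N^{-1}s_0)^2}{s_0^*\widehat C_N^{-1}\Sigma_N\widehat C_N^{-1}s_0}.\tag{4}$$
The textures cancel in (3), so we take $\tau_i=1$.

## III. Asymptotic Fluctuations of the Output SNR

### A. Fluctuations in the Large-$(N,n)$ Regime

Put $c_N=N/n$, $\beta=1-\rho$ and $\kappa=\beta c_N$. As in [4], define positive numbers $\gamma_N,\alpha,\delta$ by
$$1=\frac1N\operatorname{tr}\Sigma_N(\rho\gamma_NI+\beta\Sigma_N)^{-1},\qquad \alpha=\frac{\rho\gamma_N(1-\kappa)}{\beta},\qquad \delta=\frac1n\operatorname{tr}\Sigma_N\Big(\frac{\Sigma_N}{1+\delta}+\alpha I\Big)^{-1}.\tag{5}$$
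Let $P=\Sigma_N(\Sigma_N+(1+\delta)\alpha I)^{-1}$ and
$$\mu_k=\frac1n\operatorname{tr}P^k,\qquad p_k=s_0^*\Sigma_N^{-1}P^ks_0,\qquad t=\frac{p_3}{p_2}-\frac{p_2}{p_1},\qquad \omega^2=\frac{p_4}{p_2}-\frac{p_3^2}{p_2^2}.$$
The centering and the variance are
$$\overline{\mathrm{SNR}}=(1-\mu_2)\frac{p_1^2}{p_2},\qquad \sigma_{N,n}^2=\frac{p_1^4}{p_2^2}\,\mathcal V,\tag{6}$$
where
$$\mathcal V=\mu_4+\mu_2^2+(1-\mu_2)(4t^2+2\omega^2)+4(\mu_3-\mu_2)t+\frac{2(\mu_3^2-2\mu_2\mu_3+\mu_2^3)}{1-\mu_2}.\tag{7}$$

These are the constants that [4] takes from [6, Theorem 1]. In the notation of [6], $\tilde\delta=1/(1+\delta)$, $\tilde{\mathbf E}=\tilde\delta I$ and $\tilde\delta\mathbf E=P$. Then $\tilde\delta^2\mathcal S=t^2+\omega^2/2$ and $\tilde\delta\mathcal T=t$, the second ratio in $\mathcal T$ being read as $\mathbf u^*\mathbf E^2\mathbf u/\mathbf u^*\mathbf E\mathbf u$, as homogeneity requires.

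**Theorem 1** ([4, Theorem 1]). *Assume (1) and (2) with $q$ fixed. Let $N/n\to c\in(0,\infty)$, and fix $\rho\in(\max(0,1-1/c),1)$. Then $\liminf\mathcal V>0$ and*
$$\sigma_{N,n}^{-1}\sqrt n\,\big(\widehat{\mathrm{SNR}}-\overline{\mathrm{SNR}}\big)\xrightarrow{d}\mathcal N(0,1).$$

*Proof:* See Appendix A.

The ranges of $c$ and $\rho$ are those under which [4] invokes [5]. The value $\rho=1$ is omitted because $\alpha$ is then undefined and the SNR is deterministic.

### B. Fluctuations in the Large-$n$ Regime

Let $N$ be fixed and $x\sim\mathcal{CN}(0,\Sigma_N)$. As in [4], [7], let $\Sigma_0\succ0$ be the solution of $\Sigma_0=\mathbb E\,\phi(\Sigma_0,x)$. Let $\mathrm{SNR}_0$ be the value of (4) with $\Sigma_0$ in place of $\widehat C_N$. With $B=\Sigma_0^{-1}\Sigma_N\Sigma_0^{-1}$, define the vector $\mathbf c$ by
$$\mathbf c^*\operatorname{vec}X=\frac{(s_0^*\Sigma_0^{-1}s_0)^2}{(s_0^*Bs_0)^2}\,s_0^*\big(BX\Sigma_0^{-1}+\Sigma_0^{-1}XB\big)s_0-2\,\frac{s_0^*\Sigma_0^{-1}s_0}{s_0^*Bs_0}\,s_0^*\Sigma_0^{-1}X\Sigma_0^{-1}s_0.\tag{8}$$
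Let $\tilde{\mathbf c}$ stack its real and imaginary parts.

**Theorem 2** ([4, Lemma 1 and Theorem 2]). *Assume (1), and fix $N$, $\Sigma_N\succ0$ and $\rho\in(0,1]$. As $n\to\infty$, the stacked real and imaginary parts of $\sqrt n\operatorname{vec}(\widehat C_N-\Sigma_0)$ converge in law to a centered Gaussian vector. If $\Xi$ is its covariance matrix, then*
$$\sqrt n\,\big(\widehat{\mathrm{SNR}}-\mathrm{SNR}_0\big)\xrightarrow{d}\mathcal N(0,\sigma_n^2),\qquad \sigma_n^2=\tilde{\mathbf c}^\top\Xi\,\tilde{\mathbf c}.$$

*Proof:* See Appendix B, which also identifies $\Xi$.

The number $\sigma_n$ does not depend on $n$. When it is positive, dividing by it gives the standardized form in [4].

## IV. Discussion

For the array in [4], $\|a(\theta)\|^2=N$, so interferers of fixed power make $\|\Sigma_N\|$ grow linearly with $N$. The theorems of [5] and [6] are stated for bounded $\|\Sigma_N\|$ and do not apply verbatim in this case. In Appendix A the interference enters only through an inverse matrix lying between $0$ and $I$, so both cases are treated at once.

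On the other hand, [5] and [6] allow covariance matrices that are not of the form (2). We do not reprove those results. Our argument uses the hypothesis of Theorem 1 that $q$ is fixed.

As a check on the constants, take $c_N<1$ and formally set $\rho=0$. Then $P=I$, $\mu_k=c_N$ and $t=\omega=0$. Relative to the optimal SNR, (6) and (7) give mean $1-c_N$ and variance $c_N(1-c_N)/n$. To leading order these are the moments of the $\mathrm{Beta}(n-N+2,N-1)$ law of [1].

## V. Conclusion

Both CLTs of [4] follow from the monotonicity of Tyler's equation and classical facts about Gaussian and independent variables. In the proportional regime with finitely many interferers, the decisive point is that the Tyler weights barely depend on the few rows of data that drive the fluctuations of the SNR.

## Appendix A: Proof of Theorem 1

Both appendices use the following observation.

**Lemma 1.** *Let $\Phi$ be a continuous, order-preserving map of the positive definite matrices, or of the positive diagonal matrices, into themselves. If $A_-\preceq A_+$, $\Phi(A_-)\succeq A_-$ and $\Phi(A_+)\preceq A_+$, then the iterates $\Phi^k(A_-)$ converge to a fixed point between $A_-$ and $A_+$.*

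*Proof:* The iterates increase and stay below $A_+$. Their limit is fixed by continuity. ∎

### 1) Reduction to two small matrices

Rescaling $\Sigma_N$ or $s_0$ multiplies $\widehat{\mathrm{SNR}}$, $\overline{\mathrm{SNR}}$ and $\sigma_{N,n}$ by a common factor and leaves $\mathcal V$ unchanged. So assume $\sigma_0=1$ and $s_0^*\Sigma_N^{-1}s_0=1$.

Put $r=q+1$. Choose an orthonormal basis whose first $r$ vectors span a space containing $s_0$ and all the $a(\theta_j)$. In this basis,
$$\Sigma_N=\begin{bmatrix}\Lambda&0\\0&I\end{bmatrix},\qquad s_0=\begin{bmatrix}\Lambda^{1/2}u\\0\end{bmatrix},\qquad Z:=\frac{[x_1,\dots,x_n]}{\sqrt n}=\begin{bmatrix}\Lambda^{1/2}G\\H\end{bmatrix}.$$
Here $\Lambda\succeq I_r$ and $\|u\|=1$. The matrices $G$ and $H$ have sizes $r\times n$ and $(N-r)\times n$, and all their entries are independent $\mathcal{CN}(0,1/n)$.

For an $n\times n$ matrix $M$ that depends only on $H$, set
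$$X(M)=GMG^*-\big(\tfrac1n\operatorname{tr}M\big)I_r.$$
Given $H$, each entry of $X(M)$ is centered with variance $\|M\|_F^2/n^2\le\|M\|^2/n$. Hence
$$X(M)=O_P\big(\|M\|/\sqrt n\big).\tag{9}$$
In particular $\|G\|=O_P(1)$.

For a positive diagonal $n\times n$ matrix $T$ and $Y\in\{Z,H\}$, consider the equations
$$f_i(T,Y):=\big[T(T+Y^*Y)^{-1}\big]_{ii}=1-\kappa,\qquad i=1,\dots,n.\tag{10}$$
If $T$ solves them for $Y=Z$, then $C=\rho(I+ZT^{-1}Z^*)$ is the RTE. Indeed, Woodbury's identity gives
$$\rho Z^*C^{-1}Z=T-T(T+Z^*Z)^{-1}T.$$
The columns of $Z$ therefore satisfy $z_i^*C^{-1}z_i=\kappa T_{ii}/\rho$, and (3) follows.

Now define
$$K(T)=(T+H^*H)^{-1},\qquad L(T)=KH^*HK=K-KTK,$$
$$y=(\Lambda^{-1}+GKG^*)^{-1}u,\qquad \xi=\begin{bmatrix}\Lambda^{-1/2}y\\-HKG^*y\end{bmatrix}.$$
Then $Z^*\xi=TKG^*y$, so $(I+ZT^{-1}Z^*)\xi=\xi+ZKG^*y=s_0$. Thus, when $T$ solves (10) for $Z$, the vector $\xi$ is the MVDR filter up to scale, and
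$$\widehat{\mathrm{SNR}}=\frac{(u^*y)^2}{y^*(I+GLG^*)y}.\tag{11}$$
It remains to study the $r\times r$ matrices $GKG^*$ and $GLG^*$.

### 2) The resolvent of the white rows

Put
$$m=\beta/\rho,\qquad D_k=1-c_N\beta^k,\qquad D=D_2,\qquad b=D_1/m,\qquad R=(bI+H^*H)^{-1}.$$
By the assumptions on $c$ and $\rho$, the scalars $b$ and $D_k$, $k\ge1$, have positive limits.

For $x>0$, let $h(x)$ be the positive root of $xh^2+(x+c_N-1)h-1=0$. Equivalently, $x=1/h-c_N/(1+h)$, so $h(b)=m$. Define
$$m_k=\frac{(-1)^{k-1}h^{(k-1)}(b)}{(k-1)!}.$$
At $h=m$ we have $d^kx/dh^k=(-1)^kk!\,D_{k+1}/m^{k+1}$. Differentiating the inverse function gives
$$m_1=m,\qquad m_2=\frac{m^2}{D},\qquad m_3=\frac{m^3D_3}{D^3},\qquad m_4=\frac{m^4(2D_3^2-DD_4)}{D^5}.\tag{12}$$
In particular,
$$\ell:=m_1-bm_2=c_N\beta^2/D=1/D-1$$
has a positive limit.

**Lemma 2.** *For each fixed $k\ge1$,*
$$\frac1n\operatorname{tr}R^k=m_k+O_P(1/n),\qquad \max_i\big|[R^k]_{ii}-m_k\big|=O_P\big(\sqrt{\log n/n}\big).$$

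*Proof:* Gaussian concentration [16, Theorem 5.6] states that a real function $F(H)$ that is $\lambda$-Lipschitz in the Frobenius norm satisfies
$$\mathbb P(|F-\mathbb EF|>s)\le2e^{-ns^2/\lambda^2}.$$
We have $dR=-R(dH^*H+H^*dH)R$, $\|R\|\le1/b$ and $\|HR\|\le b^{-1/2}$. So $H\mapsto R^k$ is $O(1)$-Lipschitz for the Frobenius norms. It follows that $\frac1n\operatorname{tr}R^k$ has standard deviation $O(1/n)$. By a union bound, all the $[R^k]_{ii}$ lie within $O_P(\sqrt{\log n/n})$ of their means. These means equal $\mathbb E\frac1n\operatorname{tr}R^k$, since the columns of $H$ are exchangeable.

To find this mean, let $R_x=(xI+H^*H)^{-1}$ and $g(x)=\frac1n\operatorname{tr}R_x$. Gaussian integration by parts gives
$$\mathbb E\big[\overline{H_{ji}}\,[HR_x]_{ji}\big]=\tfrac1n\,\mathbb E\big[[R_x]_{ii}\,(1-[HR_xH^*]_{jj})\big].$$
Summing over $i,j$ yields $\mathbb E[1-xg]=\mathbb E[g\,(c_N-r/n-1+xg)]$, which is
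$$\mathbb E\big[(g-h)(xg+1/h)\big]=\tfrac rn\,\mathbb Eg.\tag{13}$$

We show by induction on $j\ge0$ that $(g-h)^{(j)}(b)$ is $O(1/n)$ in $L^2$. Each derivative of $g$, $h$ and $1/h$ at $b$ is bounded by a deterministic constant. Differentiating (13) $j$ times and using the hypothesis for lower orders gives
$$\mathbb E\big[(g-h)^{(j)}(b)\,\big(bg(b)+1/m\big)\big]=O(1/n).$$
The first factor has standard deviation $O(1/n)$, and the second lies in $[1/m,1+1/m]$. So the first factor has mean $O(1/n)$, which completes the induction. Taking $j=k-1$ proves the lemma. ∎

### 3) Removal of the Tyler weights

Put $\varepsilon=n^{-1/2}\log n$ and $L_0=L(bI)=R-bR^2$.

**Lemma 3.** *With probability tending to one, (10) for $Y=Z$ has a solution $\widehat T$, and*
$$GK(\widehat T)G^*=mI+X(R)+O_P(\varepsilon^2),\qquad GL(\widehat T)G^*=\ell I+X(L_0)+O_P(\varepsilon^2).$$

*Proof:* The map $T\mapsto\operatorname{diag}\big((1-\kappa)/[(T+Y^*Y)^{-1}]_{ii}\big)$ preserves order. By Lemma 1, (10) has a solution between $T_-\preceq T_+$ whenever
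$$f_i(T_-,Y)\le1-\kappa\le f_i(T_+,Y)\quad\text{for all }i.\tag{14}$$

Let $S$ be diagonal with $\|S-bI\|\le b\varepsilon$, and let $|\lambda-1|\le\varepsilon$. The derivative of $\lambda SK(\lambda S)$ in $\lambda$ is $SL(\lambda S)=bL_0+O(\varepsilon)$. By Lemma 2, uniformly in $i$, in such $S$, and in $|\eta|\le\varepsilon$,
$$f_i((1+\eta)S,H)=f_i(S,H)+\eta\,\big(b\ell+o_P(1)\big).\tag{15}$$
We use (14) and (15) twice.

*The white rows alone.* Lemma 2 gives $f_i(bI,H)=bR_{ii}=1-\kappa+o_P(\varepsilon)$, uniformly in $i$. By (15), the matrices $(1\pm\varepsilon)bI$ satisfy (14) for $Y=H$ with probability tending to one. On that event let $S$ be the solution supplied by Lemma 1, and otherwise let $S=bI$. Then $\Delta=S-bI$ is diagonal, depends only on $H$, and satisfies $\|\Delta\|\le b\varepsilon$.

*Restoring the other rows.* With $K=K(T)$ and $e_i$ the $i$th coordinate vector, Woodbury's identity gives
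$$f_i(T,H)-f_i(T,Z)=T_{ii}\,(GKe_i)^*(\Lambda^{-1}+GKG^*)^{-1}(GKe_i).\tag{16}$$
Take $T=T_\pm=(1\pm\varepsilon^2)S$. Then $K=R+O(\varepsilon)$ depends only on $H$. By (9) and Lemma 2, $GKG^*=mI+o_P(1)$, so the inverse in (16) is $O_P(1)$ whatever $\Lambda$ is. Given $H$, the $rn$ entries of $GK$ are centered Gaussian with variances $O(1/n)$. Hence (16) is $O_P(\log n/n)=o_P(\varepsilon^2)$, uniformly in $i$. Together with (15), this gives
$$f_i(T_\pm,Z)=1-\kappa\pm\varepsilon^2\big(b\ell+o_P(1)\big).$$
So (14) holds for $Y=Z$ with probability tending to one. It yields a solution
$$\widehat T=bI+\Delta+O(\varepsilon^2).$$
The resolvent expansion now gives
$$\begin{aligned}K(\widehat T)&=R-R\Delta R+O(\varepsilon^2),\\ L(\widehat T)&=L_0-2R\Delta R+b(R\Delta R^2+R^2\Delta R)+O(\varepsilon^2).\end{aligned}\tag{17}$$

*Averaging.* Since $\Delta$ is diagonal, Lemma 2 gives
$$\tfrac1n\operatorname{tr}\Delta R^k=m_k\,\tfrac1n\operatorname{tr}\Delta+O_P(\varepsilon^2).\tag{18}$$
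Average the equations $f_i(S,H)=1-\kappa$ over $i$, and expand $K(S)=R-R\Delta R+O(\varepsilon^2)$. We obtain
$$1-\kappa=\tfrac bn\operatorname{tr}R+\tfrac1n\operatorname{tr}\Delta L_0+O(\varepsilon^2)=1-\kappa+\ell\,\tfrac1n\operatorname{tr}\Delta+O_P(\varepsilon^2).$$
Thus $\frac1n\operatorname{tr}\Delta=O_P(\varepsilon^2)$, and each trace in (18) is $O_P(\varepsilon^2)$ as well.

Because $\Delta$ depends only on $H$, (9) applies and gives, for $j,k\in\{1,2\}$,
$$GR^j\Delta R^kG^*=\big(\tfrac1n\operatorname{tr}\Delta R^{j+k}\big)I+O_P(\varepsilon/\sqrt n)=O_P(\varepsilon^2).$$
By (17), the two matrices in the lemma equal $GRG^*$ and $GL_0G^*$ up to $O_P(\varepsilon^2)$. The trace estimate of Lemma 2 finishes the proof. ∎

### 4) The deterministic constants

Substitution shows that $\delta=\kappa/(1-\kappa)$ solves the last equation in (5). It is the only positive solution, since the right side divided by $\delta$ is strictly decreasing. Hence
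$$P=(I+\gamma_N\Sigma_N^{-1}/m)^{-1},\qquad \operatorname{tr}P=N\beta.$$
At least $N-r$ eigenvalues of $P$ equal $m/(m+\gamma_N)$, and the others lie in $[0,1]$. As $\beta=m/(m+1)$, it follows that $\gamma_N=1+O(1/n)$. Therefore
$$\mu_k=c_N\beta^k+O(1/n),\qquad p_k=u^*P_0^ku+O(1/n),\qquad P_0:=m(\Lambda^{-1}+mI)^{-1}.$$

Since $\beta I\preceq P_0\preceq I$, dropping these remainders changes $\overline{\mathrm{SNR}}$, $\mathcal V$ and $\sigma_{N,n}^2$ by $O(1/n)$. After doing so, $\overline{\mathrm{SNR}}=Dp_1^2/p_2$ and $\sigma_{N,n}^2=\overline{\mathrm{SNR}}^{\,2}\,\mathcal V/D^2$, while (7) becomes
$$\mathcal V=D(4t^2+2\omega^2)-4c_N\beta^2\rho\,t+\frac{c_N\beta^4(c_N\rho^2+D_1^2)}{D}.\tag{19}$$
Completing the square in $t$ gives $\mathcal V\ge c_N\beta^4D_1^2/D$. So $\mathcal V$ and $\sigma_{N,n}$ stay away from zero. It therefore suffices to prove the CLT with the modified constants, which we use from now on.

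### 5) A sum of independent variables

Regard (11) as a function of the pair $(GKG^*,GLG^*)$. At $(mI,\ell I)$ we have $y=y_0:=P_0u/m$, and its value is $\overline{\mathrm{SNR}}$. Near that point, its first and second derivatives are bounded uniformly over the compact set $0\preceq\Lambda^{-1}\preceq I$, $\|u\|=1$.

Let $v=P_0u/\sqrt{p_2}$, a unit vector. A Hermitian perturbation $(X_1,X_2)$ changes $y$ by $-P_0X_1y_0/m$ to first order. The logarithmic differential of (11) is therefore
$$\frac2m\,\Re\Big[\Big(P_0v-\frac{p_2}{p_1}v\Big)^*X_1v\Big]-D\,v^*X_2v.$$
By the definitions of $t$ and $\omega$,
$$P_0v-\frac{p_2}{p_1}v=tv+v',\qquad v'\perp v,\qquad \|v'\|=\omega.$$
Set $J=(2t/m)R-DL_0$. Lemma 3, (9) and Taylor's formula give
$$\frac{\widehat{\mathrm{SNR}}}{\overline{\mathrm{SNR}}}-1=v^*X(J)v+\frac2m\,\Re\big[(v')^*GRG^*v\big]+O_P(\varepsilon^2).\tag{20}$$

Condition on $H$. The matrices $J$ and $R$ have a common orthonormal eigenbasis, with uniformly bounded eigenvalues $J_j$ and $R_j$. The vectors $G^*v$ and $G^*v'$ are independent isotropic Gaussians. Hence $\sqrt n$ times the main term of (20) has the conditional law of
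$$\frac1{\sqrt n}\sum_{j=1}^n\Big[J_j\big(|\zeta_j|^2-1\big)+\frac{2\omega}{m}R_j\,\Re\big(\overline{\zeta_j'}\,\zeta_j\big)\Big],\tag{21}$$
where the $\zeta_j,\zeta_j'$ are independent $\mathcal{CN}(0,1)$. The bracketed terms are independent and centered, with uniformly bounded third absolute moments.

The conditional variance of (21) is $\frac1n\operatorname{tr}J^2+\frac{2\omega^2}{m^2}\frac1n\operatorname{tr}R^2$. By Lemma 2 it equals, up to $O_P(1/n)$,
$$\frac{4t^2+2\omega^2}{m^2}\,m_2-\frac{4tD}{m}(m_2-bm_3)+D^2(m_2-2bm_3+b^2m_4).\tag{22}$$
Use (12) with the identities $D^2-D_1D_3=c_N\beta\rho^2$ and $D_3^2-DD_4=c_N\beta^2\rho^2$. They give
$$m_2-bm_3=\frac{m\,c_N\beta^2\rho}{D^3},$$
$$m_2-2bm_3+b^2m_4=\frac{(m_2-bm_3)^2+b^2(m_2m_4-m_3^2)}{m_2}=\frac{c_N\beta^4(c_N\rho^2+D_1^2)}{D^5}.$$
Comparing with (19), we see that (22) equals $\mathcal V/D^2$, which stays away from zero.

The Berry–Esseen inequality bounds the Kolmogorov distance between a standardized sum of independent centered variables and $\mathcal N(0,1)$. The bound is a constant times the sum of the third absolute moments of the standardized terms. For (21) it is $O_P(n^{-1/2})$. Since the distance is at most one, we may average over $H$. Slutsky's lemma then shows that (21), divided by $\sqrt{\mathcal V}/D$, tends in law to $\mathcal N(0,1)$.

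Finally, $\sqrt n\,\varepsilon^2\to0$ and $\sigma_{N,n}=\overline{\mathrm{SNR}}\sqrt{\mathcal V}/D$, so (20) proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

This is the usual linearization of an estimating equation, with Lemma 1 supplying the rate.

The map $\Phi_n(C)=\frac1n\sum_i\phi(C,x_i)$ is continuous and preserves order. Since $\phi$ depends on $x$ only through $x/\|x\|$, it and its first two derivatives in $C$ are bounded near $\Sigma_0$, uniformly in $x$. In particular, $W_n=\Phi_n(\Sigma_0)-\Sigma_0$ is an average of bounded, centered, i.i.d. matrices.

Put $\eta=2\|W_n\|/\rho=O_P(n^{-1/2})$. When $\eta<1$,
$$\Phi_n\big((1\pm\eta)\Sigma_0\big)-(1\pm\eta)\Sigma_0=(1\pm\eta)W_n\mp\eta\rho I.$$
The right side is $\preceq0$ for the upper sign and $\succeq0$ for the lower one. Lemma 1 gives
$$(1-\eta)\Sigma_0\preceq\widehat C_N\preceq(1+\eta)\Sigma_0,$$
so $\widehat C_N-\Sigma_0=O_P(n^{-1/2})$.

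The differential of $\Phi_n$ at $\Sigma_0$ is $\mathcal L+O_P(n^{-1/2})$, where
$$\mathcal L(X)=N\beta\,\mathbb E\Big[\frac{x^*\Sigma_0^{-1}X\Sigma_0^{-1}x}{(x^*\Sigma_0^{-1}x)^2}\,xx^*\Big].$$
Expanding $\widehat C_N=\Phi_n(\widehat C_N)$ about $\Sigma_0$ gives
$$(\mathrm{Id}-\mathcal L)(\widehat C_N-\Sigma_0)=W_n+O_P(1/n).$$
The map $\mathcal L$ preserves order, and
$$\mathcal L(\Sigma_0)=\Sigma_0-\rho I\preceq\big(1-\rho/\|\Sigma_0\|\big)\Sigma_0.$$
Every Hermitian matrix lies between two real multiples of $\Sigma_0$. Hence $\mathcal L^k\to0$ on Hermitian matrices, and $\mathrm{Id}-\mathcal L$ is invertible.

By the multivariate CLT, $\sqrt n(\widehat C_N-\Sigma_0)$ has a centered Gaussian limit. The matrix $\Xi$ is the covariance matrix of the stacked real and imaginary parts of
$$\operatorname{vec}\big[(\mathrm{Id}-\mathcal L)^{-1}\big(\phi(\Sigma_0,x)-\Sigma_0\big)\big].$$
In [4], $\Xi$ is the same limiting covariance matrix, written in terms of the covariance and pseudo-covariance of the limit.

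Since $d(C^{-1})=-C^{-1}(dC)C^{-1}$, the differential of (4) at $\Sigma_0$ is (8). For Hermitian $X$ it is real, so it equals
$$(\Re\mathbf c)^\top\Re\operatorname{vec}X+(\Im\mathbf c)^\top\Im\operatorname{vec}X.$$
The delta method gives the limit $\mathcal N(0,\tilde{\mathbf c}^\top\Xi\tilde{\mathbf c})$, which proves Theorem 2. ∎
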